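\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\AGR}{\mathit{AGR}}
\newcommand{\AGRRf}{\mathit{AGRRf}}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newenvironment{pf}{\trivlist\item[\hskip\labelsep{\bf Proof:}]}%
  {\hfill\rule{2mm}{2mm}\endtrivlist}

\begin{document}

\title{Aggregating Conflicting Beliefs:\\
A Short Proof of the Modified Arrow Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the theorem of Maynard-Reid II and Lehmann that rank-based
aggregation of finitely many modular, transitive belief states satisfies
modified versions of Arrow's five conditions. Here independence concerns
pairs of worlds that are not in conflict and on which two profiles agree in
both directions. Non-dictatorship concerns two or more equally ranked sources
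and two or more worlds. We derive the whole theorem from one substitution
property, which takes two short paragraphs to prove. It replaces both the
case analysis and the shortest-chain argument of the original proof.
\end{abstract}

\noindent{\bf Keywords:} belief aggregation, modular relations, Arrow's
conditions

\section{Introduction}

We are concerned with an agent that forms its beliefs from the reports of
several sources, some more credible than others. \citet{ML02} represent each
report by a modular, transitive relation over possible worlds, and they
aggregate reports in two steps. {\em Refinement} settles each pair of worlds
by consulting the most credible sources that have an opinion on it. {\em
Closure} then adds whatever follows by transitivity. Their main theorem
(their Proposition~17) says that the resulting operator satisfies modified
versions of the conditions of \citet{Arrow63}. A proof has to solve two
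problems: (1)~showing that the output is modular; and (2)~showing that
closure changes the relation between two worlds only if they end up in
conflict.

The original proof treats the problems separately.\footnote{Our numbering
and comparisons refer to the arXiv version. There is also a journal version
\citep{ML03}, whose proofs we have not compared with ours. We know of no
other proof of the theorem.} For the first, it shows that the refined
relation is modular, by a four-case analysis of sources and their ranks
(Lemma~13.1), and that closure preserves modularity (Proposition~1). For the
second, it takes a shortest chain behind a new opinion, shows that
consecutive links come from sources of equal rank, and reverses the chain
link by link (Lemmas~17.2 and~17.3).

We solve both problems with one observation. If refinement does not declare
$x$ more likely than $y$, then in any aggregate opinion $y$ may replace $x$
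on the left, and $x$ may replace $y$ on the right. One replacement solves the
first problem, and two replacements solve the second. To prove the
observation we use the ranks just once, to choose a maximal source.

After the preliminary definitions, we recall the related ideas from Social
Choice. We then define the operator, state the substitution property and the
theorem, and discuss what the argument uses. Appendix~\ref{app-proofs} has
the complete proofs, which rely on no outside result.

\section{Preliminaries}

Throughout, $\mcw$ is a non-empty set of possible worlds. It is finite in
\citet{ML02}, but we shall not need this.

\begin{defn}
A relation $<$ over $\mcw$ is:
\begin{enumerate}
\item {\em modular} iff $x<y$ implies $x<z$ or $z<y$, for all
$x,y,z\in\mcw$;
\item {\em transitive} iff $x<y$ and $y<z$ imply $x<z$, for all
$x,y,z\in\mcw$.
\end{enumerate}
Its {\em transitive closure} $<^+$ relates $x$ to $y$ iff there is a chain
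$x=w_0<\cdots<w_k=y$ with $k\geq1$.
\end{defn}

\begin{defn}
A {\em (generalized) belief state} is a relation over $\mcw$ that is both
modular and transitive, and $\mcb$ is the set of belief states. A relation
$<$ is {\em agnostic} about $x$ and $y$ iff neither $x<y$ nor $y<x$ holds. In
a belief state, $x$ and $y$ are {\em in conflict} iff both hold.
\end{defn}
The pair $x<y$ records an opinion that $x$ is more likely than $y$. Variables
over worlds are never assumed to denote distinct worlds.

\section{Aggregation in Social Choice}

Arrow's theorem rules out non-dictatorial, Paretian aggregation of total
pre-orders into a total pre-order, for finitely many individuals and three or
more alternatives, if every pair must be decided independently of the others.
\citet{EG17} extend this impossibility to many classes of relations and
discuss its bearing on belief merging. \citet{ARS02} study lexicographic
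combination of relations by priority, an idea of which refinement is a
variant.

One response to the impossibility is to weaken independence. The condition of
\citet{Campbell76} and \citet{Baigent87} only forbids outside alternatives to
reverse a strict comparison, and \citet{CS14} show that a rich class of rules
satisfies it. Related to this is a familiar fact: the transitive closure of a
{\em total} relation is a total pre-order, each of whose strict comparisons
was present before closure.

Our proof extends that fact to the refined relation, which need not be total.
The pairs it leaves unrelated are those about which every source is agnostic,
and a modular relation that is agnostic about two worlds cannot tell them
apart. The latter remark is not ours either: \citet{ML02} make it when
proving their representation theorem (Lemma~7.4). We apply it to all the
sources at once and carry it through refinement and closure.

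\section{Belief state construction}

Suppose the agent's sources are $S=\{s_1,\ldots,s_n\}$, where $n\geq1$. Each
source $s$ has a belief state $<^s$, with agnosticism relation $\approx^s$,
and a rank in some totally ordered set. We write $t\sqsupset s$ when $t$ has
strictly higher rank than $s$. Different sources may share a rank.

\subsection{Rank-based aggregation}

The two steps of the construction are as follows.

\begin{defn}\label{def-agr}
{\em \citep{ML02}} The {\em refinement} $\AGRRf(S)$ is the relation
$\prec_*$ given by
\[
x\prec_* y \iff \exists s\in S.\ \bigl(x<^s y \ \wedge\
\forall t\in S.\ (t\sqsupset s\Rightarrow x\approx^t y)\bigr).
\]
The {\em rank-based aggregation} of $S$ is $\AGR(S)=\AGRRf(S)^+$.
\end{defn}

Everything we need follows from the substitution property:

\begin{prop}\label{prop-subst}
Let ${\prec_*}=\AGRRf(S)$ and ${\prec}=\AGR(S)$. If $x\not\prec_* y$, then
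for every $w\in\mcw$:
\begin{enumerate}
\item $x\prec w$ implies $y\prec w$.
\item $w\prec y$ implies $w\prec x$.
\end{enumerate}
\end{prop}

Under the stronger hypothesis $x\not\prec y$, part~1 says exactly that
$\prec$ is modular. Moreover, if $x\prec y$ was added by closure, then part~1
turns it into $y\prec y$, and part~2 turns that into $y\prec x$. These are
the two problems of the introduction.

\subsection{Arrow, revisited}

Fix the ranks. A {\em profile} is a tuple $(<_1,\ldots,<_n)$ assigning the
belief state $<_i$ to $s_i$. We regard $\AGR$ as a function of the profile.

\begin{defn}\label{def-arrow}
{\em \citep{ML02}} Let $f$ map profiles to relations, and write
${\prec}=f(<_1,\ldots,<_n)$ and ${\prec'}=f(<'_1,\ldots,<'_n)$. The {\em
modified Arrow conditions} are:
\begin{itemize}
\item {\em Restricted Range}: The values of $f$ are exactly the members of
$\mcb$.

\item {\em Unrestricted Domain}: $f$ is defined on all of $\mcb^n$.

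\item {\em Pareto Principle}: $x\prec y$ whenever $x<_i y$ for every $i$.

\item {\em Independence of Irrelevant Alternatives (IIA)}: Suppose that $<_i$
and $<'_i$ agree on $(x,y)$ and on $(y,x)$ for every $i$, and that $x$ and
$y$ are in conflict in neither $\prec$ nor $\prec'$. Then $x\prec y$ iff
$x\prec' y$.

\item {\em Non-Dictatorship}: If all ranks are equal, then for each $i$ there
are a profile and worlds $x,y$ for which $x<_i y$ and $y\not<_i x$, but
$x\not\prec y$ or $y\prec x$.
\end{itemize}
\end{defn}

We can now state the theorem.

\begin{prop}\label{prop-arrow}
{\em \citep{ML02}} For every assignment of ranks, $\AGR$ satisfies the
modified restricted range, unrestricted domain, Pareto, and IIA conditions.
If $n\geq2$ and $|\mcw|\geq2$, it also satisfies modified non-dictatorship.
\end{prop}

We have made explicit two points that the original leaves implicit. First,
the size assumptions are necessary for non-dictatorship: $\AGR$ copies a lone
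source, and with one world $x<_i y$ and $y\not<_i x$ cannot both hold.
Second, the original statement of IIA displays agreement only on $(x,y)$. Its
proof, like Arrow's own condition, uses agreement in both directions, and the
theorem would be false otherwise:

\begin{exmp}
Let $\mcw=\{a,b\}$ and $s_1\sqsupset s_2$. The profiles
$(\emptyset,\{(a,b)\})$ and $(\{(b,a)\},\{(a,b)\})$ agree on the ordered pair
$(a,b)$. Their aggregates, $\{(a,b)\}$ and $\{(b,a)\}$, have no conflicts and
disagree on that pair.
\end{exmp}

When all ranks are equal, $\prec_*$ is the union of the sources' relations,
and our proof gives IIA under the one-directional reading as well.

\subsection{Discussion}

Let us consider what the argument uses. It needs to know only that refinement
decides every pair by the same rule, and that the rule returns some opinion
whenever some source has one.

\begin{defn}
A {\em pairwise rule} is a set $D$ of ordered pairs of subsets of
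$\{1,\ldots,n\}$ such that $(I,J)\in D$ or $(J,I)\in D$ whenever
$I\cup J\neq\emptyset$. Given a profile, let $N(x,y)=\{i: x<_i y\}$, and let
$x\prec_D y$ iff $(N(x,y),N(y,x))\in D$.
\end{defn}

\begin{prop}\label{prop-general}
For every pairwise rule $D$, the operator that sends a profile to
$\prec_D^+$ takes its values in $\mcb$ and satisfies modified IIA.
\end{prop}

Refinement is the rule that accepts $(I,J)$ iff some member of $I$ is
maximally credible in $I\cup J$. This is still a pairwise rule if credibility
is only a partial order. Another instance shows that our argument does not
pass through the two main lemmas of the original proof, even implicitly:

\begin{exmp}
Let $D$ accept $(I,J)$ iff $I\neq\emptyset$ and $|I|\geq|J|$. Let three
sources strictly order $\mcw=\{a,b,c\}$ as $abc$, $bca$, and $cab$. Then
${\prec_D}=\{(a,b),(b,c),(c,a)\}$. This relation is not modular, since
$a\prec_D b$ while $a\not\prec_D c$ and $c\not\prec_D b$. Nor can the links
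of the shortest chain $a\prec_D b\prec_D c$ be reversed. So the analogues of
Lemmas~13.1 and~17.2 of \citet{ML02} both fail, while
Proposition~\ref{prop-general} applies.
\end{exmp}

\section{Conclusion}

We have derived the modified Arrow conditions for rank-based aggregation from
a single substitution property. Modularity of the output and modified
independence are both immediate consequences of it, and both hold for the
closure of any pairwise rule.

\begin{thebibliography}{99}

\bibitem[Andr\'eka et~al.(2002)]{ARS02}
Hajnal Andr\'eka, Mark Ryan, and Pierre-Yves Schobbens.
\newblock Operators and laws for combining preference relations.
\newblock {\em Journal of Logic and Computation}, 12(1):13--53, 2002.

\bibitem[Arrow(1963)]{Arrow63}
Kenneth~J. Arrow.
\newblock {\em Social Choice and Individual Values}.
\newblock Wiley, New York, 2nd edition, 1963.

\bibitem[Baigent(1987)]{Baigent87}
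Nick Baigent.
\newblock Twitching weak dictators.
\newblock {\em Journal of Economics}, 47(4):407--411, 1987.

\bibitem[Campbell(1976)]{Campbell76}
Donald~E. Campbell.
\newblock Democratic preference functions.
\newblock {\em Journal of Economic Theory}, 12:259--272, 1976.

\bibitem[Coban and Sanver(2014)]{CS14}
Ceyhun Coban and M.~Remzi Sanver.
\newblock Social choice without the Pareto principle under weak independence.
\newblock {\em Social Choice and Welfare}, 43(4):953--961, 2014.

\bibitem[Endriss and Grandi(2017)]{EG17}
Ulle Endriss and Umberto Grandi.
\newblock Graph aggregation.
\newblock {\em Artificial Intelligence}, 245:86--114, 2017. arXiv:1609.03765.

\bibitem[Maynard-Reid II and Lehmann(2002)]{ML02}
Pedrito Maynard-Reid II and Daniel Lehmann.
\newblock Representing and aggregating conflicting beliefs.
\newblock arXiv:cs/0203013, 2002. Shorter version in {\em Proc.\ KR 2000}.

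\bibitem[Maynard-Zhang and Lehmann(2003)]{ML03}
Pedrito Maynard-Zhang and Daniel Lehmann.
\newblock Representing and aggregating conflicting beliefs.
\newblock {\em Journal of Artificial Intelligence Research}, 19:155--203,
2003.

\end{thebibliography}

\appendix

\section{Proofs}\label{app-proofs}

\setcounter{prop}{0}

\begin{prop}
Let ${\prec_*}=\AGRRf(S)$ and ${\prec}=\AGR(S)$. If $x\not\prec_* y$, then
for every $w\in\mcw$:
\begin{enumerate}
\item $x\prec w$ implies $y\prec w$.
\item $w\prec y$ implies $w\prec x$.
\end{enumerate}
\end{prop}
\begin{pf}
Suppose some source is not agnostic about $x$ and $y$. A highest-ranked such
source witnesses $x\prec_* y$ or $y\prec_* x$. The former is excluded, so
$y\prec x$, and both parts follow from the transitivity of $\prec$.

Suppose instead that $x\approx^s y$ for every $s$. Then, for every world $v$,
\[
x<^s v\iff y<^s v \qquad\text{and}\qquad v<^s x\iff v<^s y,
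\]
since each of the four implications is an instance of modularity in which the
other alternative, $x<^s y$ or $y<^s x$, is false. By
Definition~\ref{def-agr}, the same equivalences hold for $\prec_*$. So a
$\prec_*$-chain remains a chain if its first term $x$ is replaced by $y$, or
if its last term $y$ is replaced by $x$.
\end{pf}

\begin{prop}
For every assignment of ranks, $\AGR$ satisfies the modified restricted
range, unrestricted domain, Pareto, and IIA conditions. If $n\geq2$ and
$|\mcw|\geq2$, it also satisfies modified non-dictatorship.
\end{prop}
\begin{pf}
Let $\prec_*$ and $\prec$ be as in Proposition~\ref{prop-subst}.

{\bf Unrestricted domain:} Definition~\ref{def-agr} applies to every profile.

{\bf Pareto principle:} Every opinion of a highest-ranked source belongs to
$\prec_*$, and hence to $\prec$.

{\bf Restricted range:} The relation $\prec$ is transitive by construction.
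If $x\prec w$ and $x\not\prec y$, then $x\not\prec_* y$, so $y\prec w$ by
part~1 of Proposition~\ref{prop-subst}. Thus $\prec$ is modular. Conversely,
each belief state is the aggregate of the profile in which all sources hold
it.

{\bf IIA:} If $x\prec y$ and $x\not\prec_* y$, then
Proposition~\ref{prop-subst} with $w=y$ gives first $y\prec y$ and then
$y\prec x$. So, when $x$ and $y$ are not in conflict, $x\prec y$ iff
$x\prec_* y$. The latter depends only on the ranks and on which sources hold
$(x,y)$ and which hold $(y,x)$.

{\bf Non-dictatorship:} For a world $a$, let $P_a=\{(a,w): w\neq a\}$. This
relation is vacuously transitive. It is modular because, given
$(a,w)\in P_a$, it contains $(a,z)$ if $z\neq a$ and $(z,w)$ if $z=a$. Now
let all ranks be equal, choose $a\neq b$, and assign $P_a$ to $s_i$ and $P_b$
to the other sources. Then $a<_i b$ and $b\not<_i a$, but $b\prec a$.
\end{pf}

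\begin{prop}
For every pairwise rule $D$, the operator that sends a profile to
$\prec_D^+$ takes its values in $\mcb$ and satisfies modified IIA.
\end{prop}
\begin{pf}
Suppose $x\not\prec_D y$. If some source is not agnostic about $x$ and $y$,
then $y\prec_D x$ by the definition of a pairwise rule. Otherwise, the
equivalences displayed above say that $N(x,v)=N(y,v)$ and $N(v,x)=N(v,y)$ for
all $v$, so they also hold for $\prec_D$. In the first case by transitivity,
and in the second by replacing an end of a chain,
Proposition~\ref{prop-subst} holds with $\prec_D$ and $\prec_D^+$ in place of
$\prec_*$ and $\prec$. Modularity and IIA now follow as in
Proposition~\ref{prop-arrow}, since $x\prec_D y$ depends only on $N(x,y)$ and
$N(y,x)$.
\end{pf}

\section{Notation key}

\noindent
$\mcw$: set of possible worlds\\
$\mcb$: set of belief states\\
$<^+$: transitive closure of $<$

\medskip\noindent
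$S=\{s_1,\ldots,s_n\}$: set of sources\\
$<^s$, $<_i$: belief state of $s$, of $s_i$\\
$\approx^s$: agnosticism of $s$\\
$\sqsupset$: strictly higher rank

\medskip\noindent
$\prec_*$: the refinement $\AGRRf(S)$\\
$\prec$: the aggregate $\AGR(S)$\\
$N(x,y)$: indices of the sources holding the opinion $(x,y)$\\
$\prec_D$: relation produced by the pairwise rule $D$

\end{document}
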